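# Notes on a Short Proof of the Graph Sobolev Seminorm Bound

Claude

*Autonomous unpublished manuscript*

Let $x_1,\dots,x_n$, with $n\ge2$, be independent draws from a distribution $P$ on $\mathbb R^d$ with density $p$. A kernel $K$ and a radius $r$ determine a graph on these points, with weights $W_{ij}=r^{-d}K((x_i-x_j)/r)$. Its Laplacian and its roughness functional of integer order $s\ge1$ are

$$
(L_nu)_i=\frac1{nr^2}\sum_{j=1}^n(u_i-u_j)W_{ij},\qquad R_{s,n}(f)=\frac1n f^TL_n^sf .
$$

Here a function is identified with the vector of its values at the sample. We will bound $|R_{s,n}|$, so the sign convention for $L_n$ plays no role.

The functional $R_{s,n}(f)$ controls the bias of spectral tests and estimators built from the graph. The main result of Green's notes [1, Lemma 3] bounds its expectation in terms of the $W^{s,2}$ norm of $f$, when $p$ has $s-1$ bounded derivatives and

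$$
n^{-1/(2(s-1)+d)}\le r\le1. \tag{1}
$$

We give a short proof for every $s$ and $d$, over the whole range (1). For $s\ge2$ the result needs a condition at the boundary of the support of $p$, as Example 4 shows. We cover both conditions in use: $p$ has $s-1$ bounded derivatives on all of $\mathbb R^d$, as the proof in [1] requires, or $f$ has zero trace, as in [2].

The proof is an induction from $s-2$ to $s$, based on the identity $R_{s,n}(f)=R_{s-2,n}(L_nf)$. Split $L_nf$ into its conditional mean and a fluctuation. The mean is a nonrandom function with $s-2$ derivatives, so the induction hypothesis applies to it. The fluctuation is a centered sum of independent terms, with mean square $O(1/(nr^{d+2}))$. For this part the crude bound $\|L_n\|_{\rm op}=O(r^{-2})$ suffices, because

$$
r^{-2(s-2)}\cdot\frac1{nr^{d+2}}\le1
$$

is exactly the lower bound in (1).

The proofs of Green [1], of Green, Balakrishnan and Tibshirani [2], and of Shi, Balasubramanian and Polonik [3] instead expand $L_n^s$ into iterated difference operators and sort the terms by their repeated indices. In [1], the terms with distinct indices then need a further induction on Taylor expansions of $f$ and $p$. Neither expansion is needed here.

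Replacing one Laplacian at a time by a nonrandom operator is not a new idea. The closest work is by García Trillos, Murray and Thorpe [4, Proposition 2.9], and Weihs and Thorpe [5] use a similar telescoping sum. The result in [4] concerns even $s$ and $f\in C^s$ on a torus, and its probability bound needs $nr^{d+2(s-1)}\gtrsim\log n$. We measure the replacement error in mean square and use a tail bound only for the maximum degree. This lets the argument reach Sobolev functions and the endpoint of (1).

## 1 The Roughness Functional of a Hölder Function

Throughout, $K$ is measurable, even, supported in the unit ball, and satisfies $|K|\le K_{\max}$. It may take negative values. This includes the 2nd-order kernels of [1], which are even because the graph is undirected.

For an open set $U$, let $C^k(U;L)$ be the class of functions whose weak derivatives of orders $0,\dots,k$ are bounded by $L$ on $U$. The letter $c$ denotes a constant that may change between occurrences. It depends only on $s,d,K_{\max},p_{\max}$, and on the domain $\mathcal X$ when there is one.

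**Theorem 1.** *Let $p\in C^{s-1}(\mathbb R^d;p_{\max})$ and $f\in C^s(\mathbb R^d;L)$. If $r$ satisfies (1), then $\mathbb E|R_{s,n}(f)|\le cL^2$.*

This is the Hölder bound of [1, Lemma 1]. It has the same proof as the Sobolev bound, which we state next.

## 2 The Roughness Functional of a Sobolev Function

### 2.1 Continuum norms and graph seminorms

The space $W^{m,a}(U)$ consists of the functions whose weak derivatives of order at most $m$ lie in $L^a(U)$. The closure of $C_c^\infty(U)$ in $W^{m,2}(U)$ is $W_0^{m,2}(U)$. On the whole space we write

$$
\|g\|_m=\sum_{|\alpha|\le m}\|D^\alpha g\|_{L^a(\mathbb R^d)},
$$

where $a=\infty$ for Theorem 1 and $a=2$ for Theorem 2.

We use Stein's extension theorem [6, Chapter VI, Theorem 5]: a bounded Lipschitz domain $\mathcal X$ has a bounded linear extension operator $W^{m,a}(\mathcal X)\to W^{m,a}(\mathbb R^d)$ for all $m\ge0$ and $1\le a\le\infty$.

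For $u\in\mathbb R^n$, define seminorms by

$$
|u|_0^2=\frac1n\sum_iu_i^2,\qquad
|u|_1^2=\frac1{2n^2r^2}\sum_{i,j}(u_i-u_j)^2|W_{ij}|,\qquad
|u|_m=|L_nu|_{m-2}\quad(m\ge2).
$$

The matrix $L_n$ is symmetric, and $n^{-1}u^TL_nu=(2n^2r^2)^{-1}\sum_{i,j}(u_i-u_j)^2W_{ij}$. Hence

$$
|R_{s,n}(f)|\le|f|_s^2, \tag{2}
$$

with equality when $K\ge0$.

### 2.2 The main bound

**Theorem 2.** *Let $\mathcal X$ be a bounded Lipschitz domain with $p=0$ outside $\mathcal X$. Assume either*

*(a) $f\in W^{s,2}(\mathcal X)$ and $p\in C^{s-1}(\mathbb R^d;p_{\max})$, or*

*(b) $f\in W_0^{s,2}(\mathcal X)$ and $p\in C^{s-1}(\mathcal X;p_{\max})$.*

*Then for every $n\ge2$ and every $r$ satisfying (1),*

$$
\mathbb E|R_{s,n}(f)|\le c\,\|f\|_{W^{s,2}(\mathcal X)}^2 . \tag{3}
$$

Part (a) is [1, Lemma 3], with the density hypothesis that its proof uses. The statement there asks for $p\in C^{s-1}(\mathcal X;p_{\max})$, but the proof goes through [1, Lemma 8], which assumes $p\in C^{s-1}(\mathbb R^d;p_{\max})$. For $s=1$ the two hypotheses agree. For every $s\ge2$, smoothness of $p$ inside $\mathcal X$ alone does not imply (3), by Example 4. Part (b) is the setting of [2].

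The proof of (a) uses $\mathcal X$ only to extend $f$. It therefore also covers $\mathcal X=\mathbb R^d$ and unbounded domains with a bounded extension operator.

The norm in (3) is squared, as homogeneity requires, although the square is missing from [1, (8)]. On a bounded Lipschitz domain, Poincaré's inequality lets us drop the zeroth-order term of the norm. In case (a) one first subtracts the mean of $f$, which does not change $R_{s,n}(f)$.

Both theorems rest on a lemma about a single application of the Laplacian. For a bounded weight $w$ on $\mathbb R^d$, put

$$
T_wg(x)=\frac{n-1}{nr^2}\int K(z)\big(g(x)-g(x+rz)\big)\,w(x+rz)\,dz . \tag{4}
$$

Taking $w=p$ gives the conditional mean: $T_pg(x_i)=\mathbb E[(L_ng)_i\mid x_i]$.

**Lemma 1.** *Assume (1) and $p\le p_{\max}$. Let $a\in\{2,\infty\}$, $0\le m\le s$ and $g\in W^{m,a}(\mathbb R^d)$.*

*(i) If $m\le1$, then $\mathbb E|g|_m^2\le c\|g\|_m^2$.*

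*(ii) If $m\ge2$, then $\mathbb E|L_ng-T_pg|_0^2\le c\,r^{2(m-2)}\|g\|_1^2$.*

*(iii) If $m\ge2$ and $w\in C^{m-1}(\mathbb R^d;M)$, then $\|T_wg\|_{m-2}\le cM\|g\|_m$.*

The only other ingredient is the usual bound on a graph Laplacian by its maximum degree.

**Lemma 2.** *Assume (1), $p\le p_{\max}$ and $s\ge2$. There is an event $A$ on which*

$$
|u|_m^2\le c\,r^{-2m}|u|_0^2\qquad\text{for all }u\in\mathbb R^n\text{ and }0\le m\le s, \tag{5}
$$

*and such that every $f\in L^2(P)$ satisfies*

$$
\mathbb E\big[|f|_s^2\mathbf 1_{A^c}\big]\le c\,\mathbb E|f|_0^2. \tag{6}
$$

## 3 Proofs

### 3.1 Proof of Lemma 1

Write $\delta_hg=g(\cdot+h)-g$. From $\delta_hg=\int_0^1h\cdot\nabla g(\cdot+th)\,dt$ and translation invariance, we have, for either value of $a$,

$$
\|\delta_hg\|_k\le c\,r\,\|g\|_{k+1}\qquad\text{when }\|h\|\le r. \tag{7}
$$

**(i)** We have $\mathbb E|g|_0^2=\int g^2p\le c\|g\|_0^2$. This uses $p\le p_{\max}$ when $a=2$, and $\int p=1$ when $a=\infty$. If $m\ge1$, apply the same inequality to $\delta_{rz}g$ and use (7):

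$$
\mathbb E\big[(g(x_1)-g(x_2))^2|W_{12}|\big]
\le p_{\max}\int|K(z)|\int(\delta_{rz}g)^2\,p\,dx\,dz
\le c\,r^2\|g\|_1^2. \tag{8}
$$

Summing over pairs gives $\mathbb E|g|_1^2\le c\|g\|_1^2$.

**(ii)** Given $x_1$, the variable $(L_ng)_1$ is a sum of $n-1$ independent, identically distributed terms, and its mean is $T_pg(x_1)$. Bound the variance of each term by its second moment. By exchangeability, (8) and $|W_{12}|\le K_{\max}r^{-d}$,

$$
\mathbb E|L_ng-T_pg|_0^2
\le\frac1{nr^4}\,\mathbb E\big[(g(x_1)-g(x_2))^2W_{12}^2\big]
\le\frac{c\,\|g\|_1^2}{nr^{d+2}} .
$$

Condition (1) gives $1/(nr^{d+2})\le r^{2(s-2)}\le r^{2(m-2)}$.

**(iii)** In (4), set $h=rz$ and write $w(\cdot+h)=w+\delta_hw$. The integrand becomes $-K(z)\,[\,w\,\delta_hg+(\delta_hw)(\delta_hg)\,]$. Since $K$ is even, in the first term we may replace $\delta_hg$ by $\frac12(\delta_hg+\delta_{-h}g)=-\frac12\delta_h\delta_{-h}g$. Thus

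$$
T_wg=\frac{n-1}{nr^2}\int K(z)\Big[\tfrac12\,w\,\delta_{rz}\delta_{-rz}g-(\delta_{rz}w)(\delta_{rz}g)\Big]dz .
$$

Each product contains two differences. By (7),

$$
\|\delta_{rz}\delta_{-rz}g\|_{m-2}\le cr^2\|g\|_m,\qquad
\|\delta_{rz}g\|_{m-2}\le cr\|g\|_m,\qquad
\delta_{rz}w\in C^{m-2}(\mathbb R^d;cMr).
$$

By the product rule, the bracket has $\|\cdot\|_{m-2}$ norm at most $cMr^2\|g\|_m$. Minkowski's integral inequality finishes the proof. $\square$

### 3.2 Proof of Lemma 2

Let $D=\max_i\#\{j\ne i:\|x_j-x_i\|\le r\}$ and $\Lambda=2K_{\max}D/(nr^{d+2})$. The absolute row sums of the symmetric matrix $L_n$ are at most $\Lambda$, so $|L_nu|_0\le\Lambda|u|_0$. The inequality $(u_i-u_j)^2\le2u_i^2+2u_j^2$ gives $|u|_1^2\le\Lambda|u|_0^2$. Therefore

$$
|u|_m^2\le\Lambda^m|u|_0^2\qquad\text{for all }m\ge0 .
$$

Put $t=nr^d$ and $\mu=p_{\max}\operatorname{vol}B(0,1)$. Since $s\ge2$, condition (1) gives $nr^{d+2}\ge1$. Hence $t\ge n^{2/(d+2)}\ge1$ and $\Lambda\le2K_{\max}n$. Define

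$$
A=\{D\le1+(2\mu+1)t\}.
$$

On $A$ we have $\Lambda\le cr^{-2}$, which proves (5).

For (6), let $Z_i$ count the indices $j\notin\{1,i\}$ with $\|x_j-x_i\|\le r$, so that $D\le1+\max_iZ_i$. Given $x_1$ and $x_i$, the count $Z_i$ is binomial with mean at most $\mu t$. Thus $\mathbb E[e^{Z_i}\mid x_1]\le e^{2\mu t}$. Markov's inequality and a union bound give $\mathbb P(A^c\mid x_1)\le ne^{-t}$. Since $A$ is invariant under permutations of the sample,

$$
\mathbb E\big[|f|_s^2\mathbf 1_{A^c}\big]
\le c\,n^s\,\mathbb E\big[f(x_1)^2\mathbf 1_{A^c}\big]
\le c\,n^{s+1}e^{-n^{2/(d+2)}}\,\mathbb E f(x_1)^2
\le c\,\mathbb E|f|_0^2 .\qquad\square
$$

### 3.3 Proof of Theorems 1 and 2(a)

For Theorem 2(a), extend $f$ to $\mathbb R^d$ with $\|f\|_s\le c\|f\|_{W^{s,2}(\mathcal X)}$. By (2), both results then follow from $\mathbb E|f|_s^2\le c\|f\|_s^2$. For $s=1$ this is Lemma 1(i), so assume $s\ge2$.

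We show by induction on $m=0,\dots,s$ that

$$
\mathbb E\big[|g|_m^2\mathbf 1_A\big]\le c\|g\|_m^2\qquad\text{for every }g\in W^{m,a}(\mathbb R^d). \tag{9}
$$

Lemma 1(i) covers $m=0$ and $m=1$. For $m\ge2$, let $g'=T_pg$. This function is nonrandom, and Lemma 1(iii) and (ii) give

$$
\|g'\|_{m-2}\le c\|g\|_m,\qquad
\mathbb E|L_ng-g'|_0^2\le c\,r^{2(m-2)}\|g\|_m^2 . \tag{10}
$$

On $A$, the triangle inequality and (5) give

$$
|g|_m^2=|L_ng|_{m-2}^2\le2|g'|_{m-2}^2+c\,r^{-2(m-2)}|L_ng-g'|_0^2 .
$$

Multiply by $\mathbf 1_A$ and take expectations. By the induction hypothesis for $g'$ and by (10), each term is at most $c\|g\|_m^2$. This proves (9).

Finally, take $m=s$ and $g=f$ in (9), and add (6). The right side of (6) is at most $c\|f\|_0^2$ by Lemma 1(i). $\square$

### 3.4 Proof of Theorem 2(b)

The case $s=1$ is contained in (a), so let $s\ge2$. We run the same induction with a norm that also records the size of a function near the boundary.

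Extend $f$ by zero. Let $\tilde p\in C^{s-1}(\mathbb R^d;c)$ be the Stein extension of $p|_{\mathcal X}$, which need not be a density. Set

$$
S_t=\{x\in\mathbb R^d:\operatorname{dist}(x,\mathcal X^c)\le t\},\qquad
N_m(g)=\|g\|_m+r^{-m}\|g\|_{L^2(S_{mr})} .
$$

For any bounded $w$, Minkowski's inequality in (4) gives

$$
\|T_wg\|_{L^2(S_t)}\le c\,r^{-2}\|w\|_{L^\infty}\|g\|_{L^2(S_{t+r})} . \tag{11}
$$

For $2\le m\le s$, now take $g'=T_{\tilde p}g$. Lemma 1(iii) and (11) show that $N_{m-2}(g')\le cN_m(g)$.

Since $p=\tilde p$ on $\mathcal X$, the function $T_pg-g'=T_{p-\tilde p}g$ vanishes outside $S_r$. So (11) also gives

$$
\|T_pg-g'\|_0\le c\,r^{-2}\|g\|_{L^2(S_{2r})}\le c\,r^{m-2}N_m(g).
$$

Together with Lemma 1(i) and (ii), this yields $\mathbb E|L_ng-g'|_0^2\le c\,r^{2(m-2)}N_m(g)^2$.

Thus (10) holds with the norms $N_m$ in place of $\|\cdot\|_m$. So do the base cases, since $N_m\ge\|\cdot\|_m$. The argument of Section 3.3 therefore gives

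$$
\mathbb E|R_{s,n}(f)|\le c\,N_s(f)^2 .
$$

Lemma 3 below, with $t=sr$, gives $N_s(f)\le c\|f\|_{W^{s,2}(\mathcal X)}$. $\square$

## 4 Auxiliary Results on the Boundary

The following standard estimate is needed only for Theorem 2(b). The idea of using the smallness of a zero-trace function near the boundary in this problem comes from [2].

**Lemma 3.** *Let $\mathcal X$ be a bounded Lipschitz domain, and extend $f\in W_0^{s,2}(\mathcal X)$ by zero. Then $\|f\|_{L^2(S_t)}\le c\,t^s\|f\|_{W^{s,2}(\mathcal X)}$ for all $t>0$.*

*Proof.* By density we may assume $f\in C_c^\infty(\mathcal X)$. Cover $\partial\mathcal X$ by finitely many open cylinders, in each of which $\mathcal X$ is the region on one side of a Lipschitz graph. Let $v_1,\dots,v_J$ be their outward unit axis directions. By compactness and the Lipschitz condition, there are $t_0,b>0$, depending only on $\mathcal X$, with the following property: if $t\le t_0$ and $x\in\mathcal X\cap S_t$, then $x+btv_j\notin\mathcal X$ for some $j$.

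At that point $f$ and all its derivatives vanish. Integrating $s$ times along the segment gives

$$
|f(x)|\le(bt)^s\sum_{j=1}^J\int_0^1\big|\partial_{v_j}^sf(x+\tau btv_j)\big|\,d\tau .
$$

Taking $L^2$ norms in $x$ proves the claim for $t\le t_0$. For $t>t_0$, use $\|f\|_{L^2}\le(t/t_0)^s\|f\|_{L^2}$. $\square$

The last example shows that some boundary condition is necessary. It reflects the known fact that a graph Laplacian can have size $1/r$ near a boundary [7].

**Example 4.** Let $P$ be uniform on $\mathcal X=(0,1)$, let $K=\frac12\mathbf 1_{[-1,1]}$, and let $f(x)=x$. Both $f$ and $p$ have bounded derivatives of every order on $\mathcal X$. For $0<x<r\le\frac12$,

$$
T_pf(x)=\frac{n-1}{n}\cdot\frac{x^2-r^2}{4r^3}.
$$

By the conditional Jensen inequality,

$$
\mathbb ER_{2,n}(f)\ge\int_0^r(T_pf)^2\,dx=\Big(\frac{n-1}{n}\Big)^2\frac1{30r}\ge\frac1{120r}.
$$

Here $L_n$ is positive semidefinite and $|f|_0\le1$. Hölder's inequality in an eigenbasis of $L_n$ therefore gives $R_{s,n}(f)\ge R_{2,n}(f)^{s/2}$ for $s\ge2$. By Jensen's inequality again, $\mathbb ER_{s,n}(f)\ge(120r)^{-s/2}$. This tends to infinity along the admissible radii $r=n^{-1/(2s-1)}$.
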